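\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{counterexample}{Counterexample}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cpr}{\mathcal{R}^{\mathrm{cp}}_T}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bigo}{\widetilde{\mathcal{O}}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{\bf The Price of One Unknown Memory Length in Tallying Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a tallying bandit, the expected loss of an action is an unknown function of how often it was played in a recent window. For $K$ actions, horizon $T$ and a known window length $m$, Malik, Li and Singh bounded the minimax complete policy regret between $\Omega(\sqrt{mKT})$ and $\bigo(mK\sqrt T)$, and asked what happens when the window is unknown. We study this question when each action has its own window length, at most $M$. If these lengths are known, the linear dependence on memory improves to a square root. We show that if even one of them is unknown, it cannot be improved by any power of $M$. At polynomially long horizons, every algorithm has worst case regret $\Omega_K(M^{1-12/(K+10)}\sqrt T)$, and $O(\sqrt{\log M})$ actions suffice to force regret $M\sqrt T\,2^{-O(\sqrt{\log M})}$. An $\bigo(M\sqrt{KT})$ upper bound shows that the exponent $1$ is sharp. The hard problems combine coprime periods with a convexity argument in the style of Behrend.
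\end{abstract}

\section{Introduction}
A user's response to a recommendation depends on what was recommended before, and different kinds of content fade from memory at different speeds. A song may feel fresh after a day, while a film needs months. A recommender system is not told these time scales, and has to learn them from the same feedback that it uses to learn the user's tastes.

The \emph{tallying bandit} of Malik, Li and Singh~\cite{mls22} is a basic model of such interactions. The loss of an action is an arbitrary function of the number of times it was played in the last $m$ steps. Performance is measured by the \emph{complete policy regret} (CPR), which compares the player with the best sequence of actions. They give an algorithm with CPR $\bigo(mK\sqrt T)$ and a lower bound of $\Omega(\sqrt{mKT})$. Among the directions they propose are removing the assumption that $m$ is known, and allowing tallies that give less weight to older plays.

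We study the simplest model that combines these directions. Each action $x$ has its own memory length $m_x\le M$, and the player may not know it. Unknown time scales that vary with the action already appear in neighboring models~\cite{cella20,mils23}. There are reasons to expect them to be cheap. A memory length is only $\log_2 M$ bits of information, and each observation can be checked against all candidate lengths at once. Moreover, the lower bound of Malik et al.~\cite{mils23} for unknown memory charges only an additive $M$. We show that the true price is multiplicative, and nearly as large as if each candidate had to be tried separately. Our contributions are as follows.
\begin{itemize}
\item We prove a lower bound of $M^{1-o(1)}\sqrt T$ on the CPR whenever $K$ tends to infinity with $M$, however slowly. It holds even if the player knows everything about all actions but one. Consequently, no guarantee of the form $f(K)M^{1-c}\sqrt T$ with $c>0$ is possible.
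\item More generally, if that one action has $J$ candidate memory lengths, the lower bound is $M^{-o(1)}\sqrt{JMT}$.
\item We show that these bounds are nearly tight. At long horizons, a combination of standard techniques gives CPR $\bigo(\sqrt{(J+K)MT})$ when one action has $J$ candidates, and $\bigo(M\sqrt{KT})$ when all memory lengths are unknown.
\end{itemize}

\section{Problem Formulation}
\subsection{Tallies \& Complete Policy Regret}
Write $[n]=\{1,\dots,n\}$, and let $\X$ be a set of $K$ actions. For an action sequence $a_{1:T}$, the tally of $x$ in the window of length $w$ ending at time $t$ is
$$
Z_t(x,w)=\bigl|\{s\ge 1:\ t-w<s\le t,\ a_s=x\}\bigr|.
$$

\begin{definition}
A tallying bandit with action specific memories consists of a memory length $m_x\in[M]$ and a function $h_x:[m_x]\to[0,1]$ for each $x\in\X$. The loss at time $t$ is $h_{a_t}(Z_t(a_t,m_{a_t}))$. The player observes a random variable $X_t\in[0,1]$ whose conditional mean, given the past and $a_t$, equals this loss.
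\end{definition}

\noindent Let $\OPT_j$ be the least total loss of a sequence in $\X^j$. The CPR is the nonnegative random variable
$$
\cpr=\sum_{t=1}^T h_{a_t}\bigl(Z_t(a_t,m_{a_t})\bigr)-\OPT_T .
$$

\subsection{What the Player Knows}
The player is given $T$ and, for each action, a \emph{candidate set} $W_x\subseteq[M]$ that contains $m_x$. The setting of~\cite{mls22} is the case $W_x=\{m\}$ for all $x$. At the other extreme, $W_x=[M]$ for all $x$, and we write $\mathfrak R(M,K,T)$ for the minimax expected CPR in this case.

A \emph{cell} is a triple $(x,w,y)$ with $w\in W_x$ and $y\in[w]$. It stands for the loss of $x$ at tally $y$ under the hypothesis $m_x=w$. The number of cells is
$$
D=\sum_{x\in\X}\sum_{w\in W_x}w .
$$
Only $\sum_x m_x\le MK$ cells describe the true problem, whereas one unknown memory length already makes $D$ of order $M^2$. This leads to our question.

\begin{center}
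\emph{Is the complete policy regret governed by the number of cells in the true problem,\\ or by the number of cells that the player has to consider?}
\end{center}

\section{Tallying Bandits with Unknown Memories}
\label{sec:naive}
The lower bound of~\cite{mls22} sets every loss to $1/2$ and lowers one hidden cell by $\epsilon$. With unknown memories there are about $M^2K$ places to hide that cell, so one might expect the same argument to give $M\sqrt{KT}$. It does not.

\begin{counterexample}
\label{ce:flat}
Let $K\ge2$ and $W_x=[M]$ for all $x$. Suppose all losses equal $1/2$, except that one cell has loss $1/2-\epsilon$, with $\epsilon$ known. Cycle through the actions, playing each $M$ times in a row. The $y$th play in a run has tally $y$ in every window of length $w\in\{y,\dots,M\}$. Thus every cell is visited at least once in each cycle of $MK$ steps, and the hidden cell can be identified with high probability in $\bigo(MK/\epsilon^2)$ steps. Each step costs at most $\epsilon$, so exploring and then committing has CPR $\bigo(\min\{\epsilon T,MK/\epsilon\})=\bigo(\sqrt{MKT})$.
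\end{counterexample}

\noindent The obstacle is that a single play of $x$ visits one cell for every candidate length. The visited cells are also adjacent, since $Z_t(x,w+1)-Z_t(x,w)\in\{0,1\}$. For a lower bound near $M\sqrt T$, we need almost $M^2$ target cells with two properties. Each target must be visited often by some nearly optimal sequence, and no nearly optimal sequence may visit many targets per step. We will use the losses of the other actions to arrange both.

\section{Main Results}
Section~\ref{sec:upper} gives an upper bound in terms of $D$. Section~\ref{sec:lower} contains our main result, which shows that when one memory length is uncertain, this bound is nearly optimal.

\subsection{Upper Bound}
\label{sec:upper}
Algorithm~\ref{alg} is optimistic about both the losses and the memory lengths. It credits each observation to a single cell, namely the one given by the memory length that it currently assumes. It discards a candidate length when one of its cells produces inconsistent data. Let $\lambda=\log(3DT/\delta)$. For a cell $e$ with at least $i$ observations, let $I_i(e)$ be the closed interval of radius $\sqrt{\lambda/i}$ around the mean of the first $i$ of them.

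\begin{algorithm}[ht]
\caption{Optimism with Elimination of Memory Lengths}
\label{alg}
\begin{algorithmic}[1]
\Require candidate sets $\{W_x\}_{x\in\X}$, horizon $T$, failure probability $\delta\in(0,1)$
\State Set $A_x=W_x$ for each action $x$, and $\widehat h(e)=0$ for each cell $e$.
\While{time remains} \Comment{if some $A_x$ is empty, play arbitrarily}
\State Choose $w_x\in A_x$ for each $x$, and $\pi\in\X^T$, to minimize the total loss of $\pi$ in the
\Statex \hspace{\algorithmicindent}problem with memory lengths $w_x$ and loss functions $\widehat h(x,w_x,\cdot)$.
\Repeat
\State At the current time $t$, play the next action of $\pi$, beginning with $\pi_1$.
\State Credit $X_t$ to $e=(a_t,w_{a_t},Z_t(a_t,w_{a_t}))$. Let $i$ be the number of observations of $e$.
\State If $i\in\{1,2,4,\dots\}$, set $\widehat h(e)=\max\{0,\min I_i(e)\}$ and end the epoch.
\State If $I_1(e)\cap\dots\cap I_i(e)=\emptyset$, remove $w_{a_t}$ from $A_{a_t}$ and end the epoch.
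\Until{the epoch has ended or $t=T$}
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
$$
\cpr\le 8\sqrt{DT\log(3DT/\delta)}+6MD\log_2(8T).
$$
\end{theorem}

\noindent The proof is in Appendix~\ref{app:upper}. For $T\ge M^2D$ the bound is $\bigo(\sqrt{DT})$. This is $\bigo(\sqrt{MKT})$ if all memory lengths are known, $\bigo(\sqrt{(J+K)MT})$ if one action has $J$ candidates, and $\bigo(M\sqrt{KT})$ if none is known. So at long horizons, the rate of~\cite{mls22} can be attained knowing only the bound $M$. As in that paper, we make no claim of computational efficiency.

\subsection{Lower Bound}
\label{sec:lower}
Algorithm~\ref{alg} looks wasteful, because it never shares an observation between candidate lengths. Our main theorem shows that, in the worst case, sharing gains almost nothing.

\begin{theorem}
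\label{thm:lower}
There is an absolute constant $M_0$ such that the following holds for all integers
$$
M\ge M_0,\qquad 1\le d\le\sqrt{\log_2M},\qquad K\ge 2d+1,\qquad 1\le J\le M,\qquad T\ge M^8 .
$$
There are candidate sets, with $|W_{x_0}|\le J$ for one action $x_0$ and $|W_x|=1$ for all others, such that every (possibly randomized) algorithm satisfies
$$
\E[\cpr]\ \ge\ 2^{-8d-7}\,M^{-6/(d+6)}\,\sqrt{JMT}
$$
on some problem with these candidate sets and Bernoulli feedback. This holds even if the algorithm is given $h_x$ for every $x\ne x_0$.
\end{theorem}

\begin{corollary}
\label{cor}
Let $M\to\infty$ and $T\ge M^8$.
\begin{enumerate}
\item For each fixed $K\ge3$, we have $\mathfrak R(M,K,T)=\Omega_K\bigl(M^{1-12/(K+10)}\sqrt T\bigr)$.
\item If $K\ge 2\sqrt{\log_2M}+1$, then $\mathfrak R(M,K,T)\ge 2^{-14\sqrt{\log_2M}-7}M\sqrt T$.
\item If $K\to\infty$ and $K\log T=M^{o(1)}$, then $\mathfrak R(M,K,T)=M^{1\pm o(1)}\sqrt T$.
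\end{enumerate}
\end{corollary}

\noindent The lower bounds in the corollary follow by taking $J=M$ and the largest permitted $d$. The upper bound is Theorem~\ref{thm:upper} with $\delta=1/T$. The exponent in part~1 exceeds $1/2$ as soon as $K\ge15$. In the regime of part~3, revealing the memory lengths would reduce the regret to at most $M^{1/2+o(1)}\sqrt T$.

We prove Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}, and describe the idea here. Besides $x_0$, the problem has $2d$ actions that we call \emph{clocks}. A clock is most profitable when it is played periodically, with period equal to its memory length. The number of plays per period can take any of $n$ values, and all are equally good. This gives $n^{2d}$ equally good settings of the clocks, with $x_0$ filling the remaining steps. It also makes the sweeps of Counterexample~\ref{ce:flat} expensive.

The tally of $x_0$ is then determined by the number of clock plays in its window. That number is a term linear in the window length, plus a bounded rounding term. The clocks come in pairs with periods proportional to $2p_k$ and $p_k$, for distinct primes $p_k$. If the $k$th pair has settings $b_k$ and $c_k$, the linear term determines every sum $b_k+c_k$. With that sum fixed, the largest possible rounding term of the pair is a strictly concave function of $b_k$, and the window length selects its maximizer. We place a target at the maximum, where only one setting can reach it. The result is $n^{2d}\approx M^{2d/(d+6)}$ targets that must be tested one at a time.

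\medskip\noindent\textbf{Scope.} The clocks have different memory lengths, and the proof relies on this. Theorem~\ref{thm:lower} therefore makes no claim about the case in which all actions share one unknown length. We have not optimized the requirement $T\ge M^8$.

\section{Related Work}
\noindent\textbf{Tallying Bandits.} The closest work is that of Malik, Li and Singh~\cite{mls22}. Their $\Omega(\sqrt{MKT})$ bound applies to our setting, and at long horizons it is the strongest published lower bound for it that we know. Theorem~\ref{thm:lower} improves on it by up to $M^{1/2-o(1)}$. Malik et al.~\cite{mils23} allow each action an unknown vector of positive weights, and prove that arbitrary weights force regret exponential in the memory. When repeating one action is eventually optimal, they obtain $\bigo(\sqrt{KT}+MK)$ and show that an additive term of order $M$ is needed.

\medskip\noindent\textbf{Known Memory.} Awasthi et al.~\cite{awasthi22} obtain $\bigo(\sqrt{mKT}+m^2K)$ for monotone losses, using the optimism and doubling epochs of UCRL2~\cite{jaksch10}. With singleton candidate sets, Algorithm~\ref{alg} is essentially their method. For linear bandits with a known memory map, Liu and Jia~\cite{liu26} show that memory contributes only an additive cost.

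\medskip\noindent\textbf{Action Specific Time Scales.} Blocking bandits~\cite{basu19} give each action a known delay. Cella and Cesa-Bianchi~\cite{cella20} allow unknown delays, and measure regret against a class of ranking policies. Both papers prove computational hardness using actions that are best played periodically. Our clocks adapt that idea to tallies and use it for a statistical lower bound.

\medskip\noindent\textbf{Model Selection.} Choosing a model optimistically and discarding it when it fails a test is an established technique~\cite{maillard13}, and related tests appear in regret balancing~\cite{pacchiano20}. We apply it separately to each action, which avoids a dependence on all $M^K$ joint hypotheses. Masoumian and Wright~\cite{masoumian24} select the memory length of a general opponent in a repeated game, where regret is exponential in the memory even when it is known.

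\medskip\noindent\textbf{Convexity Constructions.} Behrend~\cite{behrend46} used strict convexity in many dimensions to build subsets of $[M]$ of density $2^{-O(\sqrt{\log M})}$ with no three term progression. Isolating points by tangent hyperplanes also underlies Beker's skew corner-free sets~\cite{beker24}. We take this idea, and the choice of dimension $d\approx\sqrt{\log M}$, from these constructions. The final step of our proof is the usual change of measure for bandits~\cite{auer02}.

\section{Discussion}
With known memory lengths, the CPR of a tallying bandit grows at most as the square root of the memory at long horizons. We have shown that hiding the memory length of one action raises the exponent from $1/2$ to $1-o(1)$. For a player who must learn how long each action is remembered, the linear dependence on memory in the bound of~\cite{mls22} is thus essentially optimal.

Two questions remain. The first concerns the number of actions. When one action has $J$ candidates and $K\to\infty$, Theorem~\ref{thm:lower} and the lower bound of~\cite{mls22} together match $\bigo(\sqrt{(J+K)MT})$ up to $M^{o(1)}$ and logarithmic factors. When all lengths are unknown and $K$ is polynomial in $M$, a gap remains between roughly $\sqrt{M(M+K)T}$ and $M\sqrt{KT}$. Our construction does not extend directly to several hidden actions, since they could share the free steps and so change each other's tallies at no cost. The second question is to determine the exponent of $M$ for each fixed $K$, and whether the subpolynomial factor in Corollary~\ref{cor} reflects the true rate.

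\appendix

\section{Analysis of Algorithm~\ref{alg}}
\label{app:upper}
Let $\widehat h_t$ be the value of $\widehat h$ at the cell credited at time $t$, before any update at that time. We use two deterministic lemmas.

\begin{lemma}
\label{lem:estimate}
As long as no set $A_x$ becomes empty, $\sum_{t=1}^T(X_t-\widehat h_t)\le D+7\sqrt{\lambda DT}$.
\end{lemma}

\begin{lemma}
\label{lem:prefix}
Consider any problem with memory lengths at most $M$, and let $\pi\in\X^T$ be optimal for it. Playing the first $j$ actions of $\pi$ after an arbitrary history incurs loss at most $j\,\OPT_T/T+5M$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
The cell credited at time $t$ is determined before $X_t$ is observed. Observations credited to $(x,m_x,y)$ have conditional mean $h_x(y)$. By the Azuma--Hoeffding inequality and a union bound, with probability at least $1-(2DT+1)e^{-2\lambda}\ge1-\delta$, both of the following hold:
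\begin{itemize}
\item every interval $I_i(x,m_x,y)$ that is formed contains $h_x(y)$;
\item the player's total loss is at most $\sum_tX_t+\sqrt{\lambda T}$.
\end{itemize}
On this event no true length is removed, and $\widehat h(x,m_x,y)\le h_x(y)$ at all times. Hence the minimum in line~3 is at most the true value $\OPT_T$. Applying Lemma~\ref{lem:prefix} to the problem chosen in line~3, the sum of $\widehat h_t$ over an epoch of length $j$ is at most $j\,\OPT_T/T+5M$.

Each cell triggers line~7 at most $1+\log_2T$ times, and there are at most $D$ removals. So there are at most $D\log_2(8T)$ epochs. Summing over epochs and using Lemma~\ref{lem:estimate},
$$
\cpr\le\sqrt{\lambda T}+D+7\sqrt{\lambda DT}+5MD\log_2(8T),
$$
which implies the theorem. \done

\subsection{Proof of Lemma~\ref{lem:estimate}}
Fix a cell that is credited at times $t_1<\dots<t_N$. We claim that it contributes at most $1+7\sqrt{\lambda N}$. This is clear for $N\le1$. If $N\ge2$, its memory length survived the first $N-1$ observations, so $I_1,\dots,I_{N-1}$ have a common point $\mu$. Since $\mu\in I_{N-1}$,
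$$
\sum_{i=1}^NX_{t_i}\le1+(N-1)\mu+\sqrt{\lambda N}.
$$
For $2\le i\le N$, let $j$ be the largest power of two with $j\le i-1$. Then $j\ge i/2$, and
$$
\widehat h_{t_i}\ge\min I_j\ge\mu-2\sqrt{2\lambda/i}.
$$
Subtracting, and using $\sum_{i\le N}i^{-1/2}\le2\sqrt N$ and $1+4\sqrt2\le7$, proves the claim. The lemma follows by summing over the $D$ cells with the Cauchy--Schwarz inequality. \done

\subsection{Proof of Lemma~\ref{lem:prefix}}
Changing the history that precedes a block of actions changes the loss of the block by at most $M$. Therefore $|\OPT_{i+j}-\OPT_i-\OPT_j|\le M$. The sequence $\OPT_j+M$ is subadditive and $\OPT_j-M$ is superadditive, so Fekete's lemma gives a number $\rho$ with $|\OPT_j-j\rho|\le M$ for all $j\ge0$.

The last $T-j$ actions of $\pi$ incur loss at least $\OPT_{T-j}-M$. From the empty history, the first $j$ therefore incur at most
$$
\OPT_T-\OPT_{T-j}+M\le j\rho+3M\le j\,\OPT_T/T+4M .
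$$
An arbitrary history adds at most $M$. \done

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We first define the hard problems and state their properties as lemmas. We then derive the theorem, and finally prove the lemmas.

\subsection{Construction}
\noindent\textbf{Parameters.} Let $n=\lfloor M^{1/(d+6)}/16\rfloor$. If $M_0$ is large enough, then
$$
n\ge M^{1/(d+6)}/32\ge 2^{\sqrt{\log_2M}-11}\ge512 .
$$
By Chebyshev's estimates, $(4n,8n]$ contains $\Omega(n/\log n)$ primes. So for large $M_0$ it contains $d$ distinct primes $p_1,\dots,p_d$. Set
$$
Q=p_1\cdots p_d,\qquad L=129n^3,\qquad H=4dL .
$$
Since $d^2\le2^{d+5}$,
\begin{equation}
\label{eq:size}
H(H+2)Q\le2^{19}d^2n^6(8n)^d\le(16n)^{d+6}\le M .
\end{equation}
For $i\in[n]$ let $r(i)=2n+2i$. This number is even, and $p_k/4<r(i)<p_k$ for every $k$. The next lemma supplies the concave functions on which the construction rests.

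\begin{lemma}
\label{lem:convex}
For every prime $p\in(4n,8n]$ there are strictly increasing functions $\beta,\gamma:[n]\to\mathbb N$ with the following properties.
\begin{enumerate}
\item[(a)] $\beta(i)\equiv\gamma(i)\equiv i\pmod p$ for all $i$.
\item[(b)] Each of the sets $\{2\beta(i):i\in[n]\}$ and $\{\gamma(i):i\in[n]\}$ lies in $[L]$ and contains no two consecutive integers.
\item[(c)] Let $\Phi_r(b,c)=(2p-r)\beta(b)+(p-r)\gamma(c)$. If $b,c,b',c'\in[n]$ satisfy $b'+c'=b+c$ and $b'\ne b$, then $\Phi_{r(b)}(b',c')<\Phi_{r(b)}(b,c)$.
\end{enumerate}
\end{lemma}

\noindent Write $\beta_k,\gamma_k,\Phi^k$ for the functions associated with $p_k$.

\medskip\noindent\textbf{The Base Problem $P_0$.} The actions are $x_0$, the clocks $B_1,C_1,\dots,B_d,C_d$, and $K-2d-1$ dummy actions. The action $x_0$ has constant loss $1/2$, so its memory length is immaterial. A dummy has memory length $1$ and loss $1$.

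A \emph{setting} is a pair $v=(b,c)\in[n]^d\times[n]^d$. Each clock $x$ has a memory length $m_x$ and, under setting $v$, a number $\ell_x(v)$ of plays per period:
$$
m_{B_k}=2p_kH,\quad \ell_{B_k}(v)=2\beta_k(b_k),\qquad\qquad m_{C_k}=p_kH,\quad \ell_{C_k}(v)=\gamma_k(c_k).
$$
By~\eqref{eq:size}, $L<m_x\le M$. Let $Y_x\subseteq[L]$ be the set of values taken by $\ell_x$. With $\eta=1/(2ML)$, define
$$
h_x(y)=\begin{cases}1/2-\eta m_x/y&\text{if }y\in Y_x,\\ 1&\text{otherwise.}\end{cases}
$$
These values lie in $[0,1]$, because $\eta m_x\le1/(2L)$.

\medskip\noindent\textbf{The Targets.} For $b\in[n]^d$, let $u(b)$ be the integer in $(HQ,(H+2)Q]$ with
$$
u(b)\equiv r(b_k)\pmod{2p_k}\qquad\text{for all }k\in[d].
$$
It exists and is unique by the Chinese remainder theorem, since every $r(b_k)$ is even. For $v=(b,c)$, define
$$
w_v=Hu(b),\qquad z_v=\sum_{\text{clocks }x}\ell_x(v)\lceil w_v/m_x\rceil,\qquad y_v=w_v-z_v .
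$$
We have $w_v\le M$ by~\eqref{eq:size}. Also $z_v\le2dL\,u(b)=w_v/2$, so $y_v\in[w_v]$. We say that time $t$ \emph{hits} $v$ if $a_t=x_0$ and $Z_t(x_0,w_v)=y_v$. Let $N_v(a)$ be the number of times that hit $v$ in the sequence $a\in\X^T$.

\medskip\noindent\textbf{Properties.} The \emph{gain} of a step is $1/2$ minus its loss. Let $G(a)$ be the total gain of $a\in\X^T$ in $P_0$, and let $G^\star=2d\eta T+d$.

Call a time $t$ \emph{faulty} if $a_t$ is a dummy, or if $Z_t(x,m_x)\notin Y_x$ for some clock $x$, whether or not $x$ is played at $t$. Let $F(a)$ be the number of faulty times. Call $t$ \emph{steady} if $t\ge M$ and no time in $(t-M,t]$ is faulty. The next three lemmas say that faults are costly, that each target can be hit often at little cost, and that steady times test the targets one by one.

\begin{lemma}
\label{lem:clock}
Every $a\in\X^T$ satisfies $G(a)\le G^\star-F(a)/(2ML^2)$.
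\end{lemma}

\begin{lemma}
\label{lem:schedule}
Let $q=8^{-d}/2$. For every setting $v$ there is $\pi_v\in\X^T$ with $G(\pi_v)\ge G^\star-M$ and $N_v(\pi_v)\ge3qT/4$.
\end{lemma}

\begin{lemma}
\label{lem:isolate}
In every action sequence, each time hits at most $n^d$ settings, and each steady time hits at most one.
\end{lemma}

\subsection{Completing the Proof of Theorem~\ref{thm:lower}}
Fix $\mathcal B\subseteq[n]^d$ of size $\min\{J,n^d\}$. Let $\mathcal V=\mathcal B\times[n]^d$ and $S=|\mathcal V|$. Take $W_{x_0}=\{Hu(b):b\in\mathcal B\}$, and $W_x=\{m_x\}$ for all other actions. Put $\epsilon=\frac18\sqrt{S/T}$, which is at most $1/8$ because $S\le M^2$.

For $v\in\mathcal V$, let $P_v$ agree with $P_0$ except that $m_{x_0}=w_v$ and $h_{x_0}(y_v)=1/2-\epsilon$. The total gain of a sequence $a$ in $P_v$ is $G(a)+\epsilon N_v(a)$. All problems have Bernoulli feedback. Fix an algorithm, and write $\Prob_0,\E_0$ and $\Prob_v,\E_v$ for probabilities and expectations under its interaction with $P_0$ and $P_v$. We may assume $\E_0[\cpr]\le M\sqrt T$, since otherwise $P_0$ proves the theorem.

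We first find a target that the algorithm rarely tests. By Lemmas~\ref{lem:clock} and~\ref{lem:schedule}, in $P_0$ we have $F\le2ML^2(\cpr+M)$. Hence $\E_0[F]+1\le5M^2L^2\sqrt T$. At most $M(F+1)$ times are not steady, so Lemma~\ref{lem:isolate} gives
$$
\sum_{v\in\mathcal V}\E_0[N_v]\le T+5n^dL^2M^3\sqrt T\le T+M^4\sqrt T\le2T .
$$
Here we used $16L^2n^d\le H^2Q\le M$ and $T\ge M^8$. Fix $v\in\mathcal V$ with $\E_0[N_v]\le2T/S$.

The feedback distributions in $P_0$ and $P_v$ differ only at times that hit $v$. By the chain rule,
$$
\mathrm{KL}(\Prob_0\,\|\,\Prob_v)=-\tfrac12\log(1-4\epsilon^2)\,\E_0[N_v]\le4\epsilon^2\cdot\frac{2T}{S}=\frac18 .
$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Since $qS\ge(n/8)^d/2\ge32$, Markov's inequality gives $\Prob_0(N_v\ge qT/4)\le8/(qS)\le1/4$. Therefore
$$
\Prob_v(N_v<qT/4)\ge1/2 .
$$

On this event, the algorithm's gain in $P_v$ is at most $G^\star+\epsilon qT/4$, by Lemma~\ref{lem:clock}. The gain of $\pi_v$ is at least $G^\star-M+3\epsilon qT/4$, by Lemma~\ref{lem:schedule}. So on this event,
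$$
\cpr\ge\frac{\epsilon qT}{2}-M=\frac{q\sqrt{ST}}{16}-M\ge\frac{q\sqrt{ST}}{32},
$$
where we used $q\ge1/M$ and $\sqrt T\ge M^4$. The CPR is never negative, and $S\ge n^{2d}J/M$ because $J,n^d\le M$. We conclude that
$$
\E_v[\cpr]\ge\frac{q\sqrt{ST}}{64}\ge2^{-7}\Bigl(\frac n8\Bigr)^d\sqrt{\frac{JT}{M}}\ge2^{-8d-7}M^{-6/(d+6)}\sqrt{JMT},
$$
using $n\ge M^{1/(d+6)}/32$ in the last step. \done

\subsection{Proof of Lemma~\ref{lem:convex}}
Let $\Lambda=2p^2+1\le129n^2$ and $\gamma(i)=\Lambda i$. Define
$$
\sigma_i=\frac{p-r(i)}{2p-r(i)}\in(0,1/2).
$$
For $i<n$,
$$
\sigma_i-\sigma_{i+1}=\frac{2p}{(2p-r(i))(2p-r(i+1))}>\frac1{2p}.
$$
The open interval $(\Lambda\sigma_{i+1},\Lambda\sigma_i)$ thus has length greater than $p$, and contains an integer $\Delta_i\equiv1\pmod p$. Set $\beta(i)=1+\sum_{j<i}\Delta_j$.

Both functions are strictly increasing, and (a) is immediate. For (b), we have $\gamma(i)\le n\Lambda\le L$ and $2\beta(i)\le2+(n-1)\Lambda\le L$. The values $\gamma(i)$ are multiples of $\Lambda$ and the values $2\beta(i)$ are even, so neither set has consecutive elements.

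For (c), put $s=b+c$. If $b'+c'=s$, then
$$
\frac{\Phi_{r(b)}(b',c')}{2p-r(b)}=\beta(b')-\Lambda\sigma_b\,b'+\Lambda\sigma_b\,s .
$$
The function $i\mapsto\beta(i)-\Lambda\sigma_b\,i$ has increments $\Delta_i-\Lambda\sigma_b$. These are positive for $i<b$ and negative for $i\ge b$. Its unique maximizer on $[n]$ is therefore $b$. \done

\subsection{Proof of Lemma~\ref{lem:clock}}
Fix a clock $x$, and abbreviate $m=m_x$, $Y=Y_x$ and $Z_t=Z_t(x,m)$. Let $F_x$ be the number of times $t\le T$ with $Z_t\notin Y$. We claim that the total gain from plays of $x$ is at most
\begin{equation}
\label{eq:oneclock}
\eta T-\eta F_x/L+1/2 .
\end{equation}
Call a play of $x$ at time $s$ \emph{good} if $Z_s\in Y$, and \emph{bad} otherwise. Call a good play \emph{clean} if $s+m-1\le T$ and there is no bad play in $[s,s+m-1]$.

Suppose there are $j$ bad plays. Each has gain $-1/2$. The good plays that are not clean lie in $j+1$ intervals of $m$ steps, one ending at each bad play and one ending at $T$. The $i$th play of $x$ in such an interval has tally at least $i$, so the interval contains at most $L$ good plays. Each of these has gain at most $1/(2L)$. Thus the plays that are not clean have total gain at most $(j+1)/2-j/2=1/2$.

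If the play at $s$ is clean, then $Z_t\le Z_s$ for all $t\in[s,s+m-1]$. Indeed, the tally rises only at plays of $x$, and by one at a time. To exceed $Z_s$ it would need a play with tally $Z_s+1$, which is bad by Lemma~\ref{lem:convex}(b). Spreading the gain $\eta m/Z_s$ of each clean play evenly over these $m$ times, the total gain of clean plays is
$$
\eta\sum_{t=1}^T\ \sum_{\text{clean }s\in(t-m,t]}\frac1{Z_s}.
$$
The inner sum has at most $Z_t$ terms, and $Z_s\ge Z_t$ in each. So it is at most $1$. If $Z_t\notin Y$, each term has $Z_t+1\le Z_s\le L$. The inner sum is then either empty or at most $Z_t/(Z_t+1)\le1-1/L$. This proves~\eqref{eq:oneclock}.

Now sum~\eqref{eq:oneclock} over the $2d$ clocks. A play of $x_0$ has gain $0$, and a play of a dummy has gain $-1/2\le-\eta/L$. Every faulty time is a dummy play or is counted by some $F_x$. Hence $G(a)\le G^\star-\eta F(a)/L$, as required. \done

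\subsection{Proof of Lemma~\ref{lem:schedule}}
Let $v=(b,c)$. Divide time into \emph{frames} of $H$ steps, numbered $f=0,1,2,\dots$. Divide the first half of each frame into $2d$ slots of length $L$, one for each clock. In every frame whose number is a multiple of $m_x/H$, the sequence $\pi_v$ plays clock $x$ in the first $\ell_x(v)$ steps of its slot. At all other times it plays $x_0$.

\medskip\noindent\textbf{Gain.} The plays of clock $x$ are periodic with period $m_x$. After time $M$ each has tally $\ell_x(v)$, so any $m_x$ consecutive steps yield gain $\eta m_x$ from $x$. Thus $x$ gains at least $\eta(T-2M)$ after time $M$. The first $M$ steps have total gain at least $-M/2$. Therefore
$$
G(\pi_v)\ge2d\eta(T-2M)-M/2\ge G^\star-3d-M/2\ge G^\star-M .
$$

\noindent\textbf{Hits.} Write $u=u(b)$ and $r_k=r(b_k)$. Call frame $f\ge u$ \emph{aligned} if $f\bmod2p_k\in\{0,\dots,r_k-1\}$ for every $k$. Let $t$ lie in the second half of an aligned frame $f$, so that $x_0$ is played at $t$. The window $(t-w_v,t]$ contains the first halves of frames $f-u+1,\dots,f$, and meets no other first half.

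The largest $r_k$ of these $u$ frame numbers include a multiple of $2p_k$. Since $r_k<p_k$, they include no other multiple of $p_k$. The remaining $u-r_k$ numbers are consecutive, and $2p_k$ divides $u-r_k$. So exactly $\lceil u/(2p_k)\rceil$ of the $u$ numbers are multiples of $2p_k$, and exactly $\lceil u/p_k\rceil$ are multiples of $p_k$. The window therefore contains exactly $z_v$ clock plays, and $t$ hits $v$.

For either parity, $r_k/2$ of the residues $0,\dots,r_k-1$ have that parity. By the Chinese remainder theorem, any $2Q$ consecutive frames numbered at least $u$ include
$$
2\prod_{k=1}^d\frac{r_k}2\ge2Q\,8^{-d}
$$
aligned frames. Each contributes $H/2$ hits, so at least a fraction $q$ of the $2QH$ steps hit $v$. Discarding the first $u$ frames and a final incomplete group, we obtain
$$
N_v(\pi_v)\ge q(T-w_v-2QH)\ge q(T-2M)\ge3qT/4 .
$$
This proves the lemma. \done

\subsection{Proof of Lemma~\ref{lem:isolate}}
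Both statements rest on the following claim. If two settings $v=(b,c)$ and $v'=(b',c')$ satisfy
\begin{equation}
\label{eq:sandwich}
\sum_{\text{clocks }x}\ell_x(v')\lfloor w_v/m_x\rfloor\ \le\ z_v\ \le\ \sum_{\text{clocks }x}\ell_x(v')\lceil w_v/m_x\rceil,
\end{equation}
then $v'=v$.

To prove the claim, write $u=u(b)$ and $r_k=r(b_k)$. Define the average number of clock plays per frame under $v'$ by
$$
\theta(v')=\sum_{k=1}^d\frac{\beta_k(b'_k)+\gamma_k(c'_k)}{p_k},
\qquad\text{so that}\qquad
\sum_{\text{clocks }x}\ell_x(v')\frac{w_v}{m_x}=u\,\theta(v').
$$
Define $\theta(v)$ in the same way. There are $2d$ clocks and each $\ell_x$ is at most $L$. So~\eqref{eq:sandwich} gives $|z_v-u\theta(v')|\le2dL$, and the definition of $z_v$ gives $|z_v-u\theta(v)|\le2dL$. Hence
$$
|\theta(v)-\theta(v')|\le H/u<1/Q .
$$
Both numbers are integer multiples of $1/Q$, so $\theta(v)=\theta(v')$. Multiply this equation by $Q$ and reduce modulo $p_k$. Since $Q/p_k$ is invertible modulo $p_k$, Lemma~\ref{lem:convex}(a) gives $b_k+c_k\equiv b'_k+c'_k\pmod{p_k}$. Both sides lie in $[2n]$ and $p_k>2n$, so
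\begin{equation}
\label{eq:sums}
b_k+c_k=b'_k+c'_k\qquad\text{for all }k.
\end{equation}

Next, because $u\equiv r_k\pmod{2p_k}$ and $0<r_k<p_k$,
$$
2\Bigl\lceil\frac u{2p_k}\Bigr\rceil=\frac{u+2p_k-r_k}{p_k},\qquad
\Bigl\lceil\frac u{p_k}\Bigr\rceil=\frac{u+p_k-r_k}{p_k}.
$$
The right inequality in~\eqref{eq:sandwich} therefore reads
$$
u\,\theta(v)+\sum_{k=1}^d\frac{\Phi^k_{r_k}(b_k,c_k)}{p_k}\ \le\ u\,\theta(v')+\sum_{k=1}^d\frac{\Phi^k_{r_k}(b'_k,c'_k)}{p_k}.
$$
The terms involving $\theta$ cancel. By~\eqref{eq:sums} and Lemma~\ref{lem:convex}(c), each summand on the right is at most the corresponding summand on the left, and is strictly smaller unless $b'_k=b_k$. Hence $b'=b$, and then $c'=c$ by~\eqref{eq:sums}. This proves the claim.

For the first statement of the lemma, suppose that one time hits both $v=(b,c)$ and $v'=(b,c')$. Then $w_v=w_{v'}$ and $y_v=y_{v'}$, so $z_v=z_{v'}$. Thus~\eqref{eq:sandwich} holds and $c=c'$. Each time therefore hits at most one setting for each of the $n^d$ values of $b$.

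For the second statement, let $t$ be steady. For each clock $x$, the tally $Z_s(x,m_x)$ stays in $Y_x$ for $s\in(t-M,t]$, and changes by at most one per step. By Lemma~\ref{lem:convex}(b) it is constant on this interval. So there is a setting $v'$ with $Z_s(x,m_x)=\ell_x(v')$ for all clocks $x$ and all such $s$. For any $w\le M$, consider the consecutive windows of length $m_x$ ending at $t-jm_x$, for $0\le j<\lceil w/m_x\rceil$. Their right endpoints lie in $(t-M,t]$. Together they cover $(t-w,t]$, and the first $\lfloor w/m_x\rfloor$ of them lie inside it. Hence
$$
\ell_x(v')\lfloor w/m_x\rfloor\le Z_t(x,w)\le\ell_x(v')\lceil w/m_x\rceil .
$$
Now suppose that $t$ hits $v$. The window $(t-w_v,t]$ contains $w_v$ plays, of which $y_v$ are plays of $x_0$ and none is a dummy. It therefore contains exactly $z_v$ clock plays. Summing the last display over the clocks with $w=w_v$ gives~\eqref{eq:sandwich}, and so $v=v'$. \done

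\end{document}
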